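# Optimal Data Passes for Regularized Empirical Risk Minimization on Gaussian Data with Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

When the training data do not fit in memory, the main cost of learning is the number of data passes. The usual lower bounds on this number assume that the data are accessed through gradients or matrix-vector products. In this work, we allow arbitrary computation and limit the memory instead. We consider L2-regularized empirical risk minimization with a nonnegative smooth convex loss, on Gaussian examples whose number is proportional to the dimension $n$. As $n\to\infty$, we determine the smallest distance to the minimizer that an algorithm with $o(n^2)$ bits can reach in a fixed number of passes. It is given by a scalar delay equation, and no data-independent reading order improves it. It is approached by a method that knows the data distribution and stores a bounded number of directions. For sequential passes our lower bound is non-asymptotic. It shows that with $n^{2-\delta}$ bits, ridge regression with condition number $\kappa$ needs about $\frac14\sqrt\kappa\log(1/\epsilon)$ passes for relative error $\epsilon$, provided that $\kappa$ and $1/\epsilon$ are at most a small power of $n$.

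## 1. Introduction

We study the regularized empirical risk minimization (ERM) problem

$$\min_{w\in\mathbb R^n}\quad f(w)\equiv\frac12\|w\|^2+\frac1l\sum_{i=1}^l\xi(x_i^\top w),\tag{1}$$

where $x_i$ is the $i$-th feature vector multiplied by its label, and the convex loss $\xi$ absorbs the regularization parameter. The minimizer is denoted by $w^*$.

If the data reside on disk, training time is governed by how often they are read. The common-directions method of Wang, Lee, and Lin (2019) saves passes by caching past directions and their products with the data. Its variant with multiple inner iterations needs $O(\sqrt\kappa\log(1/\epsilon))$ passes, which is optimal among methods that move in the span of the gradients.

A program that scans a file is not bound by that rule. It may update after every example, cache examples, or keep sketches. If it can hold about $n^2$ numbers, it solves ridge regression in one pass. The underlying question is therefore how many passes an *arbitrary* algorithm needs when it has less memory than this.

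We answer the question for nonnegative smooth convex losses and Gaussian data with $l$ proportional to $n$. We define an explicit curve $\mathcal E(k)$ and prove the following.

- For fixed $k$ and $n\to\infty$, no algorithm with $o(n^2)$ bits gets closer to $w^*$ than $\sqrt{\mathcal E(k)}$ after reading $kl$ examples in a data-independent order.
- A method that knows the data distribution comes within any fixed tolerance of this bound, using $k$ sequential passes and $O(n\log n)$ bits.
- With $n^{2-\delta}$ bits, ridge regression needs $\Omega(\sqrt\kappa\log(1/\epsilon))$ sequential passes when $\kappa$ and $1/\epsilon$ are at most a small power of $n$. The leading constant is half of that of Chebyshev iteration.

The proofs rest on one observation. Suppose that only $o(n^2)$ bits have been recorded about a Gaussian block of data. By Talagrand's transportation inequality, the block equals a *fresh* Gaussian matrix, independent of the record, plus a remainder of small Frobenius norm. This remainder barely affects the random vectors that other blocks produce later. We can thus build, alongside any algorithm, a Gaussian random walk that ends near $w^*$ and whose future steps are independent of everything the algorithm has stored.

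Section 2 gives the model, the lower bound for sequential passes, and the matching method. Section 3 applies them to ridge regression, and Section 4 treats general reading orders. Earlier work is reviewed in Section 5. Section 6 discusses the scope of the results, and Section 7 concludes.

## 2. Sequential Passes with Limited Memory

All results use the following two conditions.

**Assumption 1** *The loss $\xi:\mathbb R\to[0,\infty)$ is convex and differentiable, $\xi'$ is $L$-Lipschitz, and $\xi'(0)\ne0$.*

**Assumption 2** *The examples $x_1,\dots,x_l$ are independent with law $N(\mu,\Sigma)$, where $0\neq\Sigma\preceq I$. The number $\Lambda\ge2$ is an upper bound on $L$, $\xi(0)$, $\|\mu\|$, $n/l$, and $l/n$.*

Assumption 1 covers the logistic, squared-hinge, and squared losses. Assumption 2 describes two Gaussian classes with means $\pm\mu$. The condition $\Sigma\preceq I$ is a normalization. Limits $l\to\infty$ are taken with $\Lambda$ fixed, except in Theorem 7.

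An *$S$-bit algorithm*, with $S\ge1$, has a state in $\{0,1\}^S$. After reading an example, it replaces the state by any measurable function of the old state, the example, the step number, and a random seed. Its output $\hat w$ is any measurable function of the last state and the seed. These functions may depend on $\xi$, $\mu$, and $\Sigma$. A *sequential pass* reads $x_1,\dots,x_l$ in this order.

The optimal error depends on three scalars $\beta\ge0$, $\bar a\in\mathbb R$, and $p\ge0$. Given them, put

$$D=(I+\beta\Sigma)^{-1},\qquad \tau=\frac{\operatorname{tr}(\Sigma D)}l,\qquad c_1=\frac{\operatorname{tr}(\Sigma D^2)}l,\qquad c_2=\frac{\operatorname{tr}(\Sigma^2D^2)}l,$$

$$\bar u=\bar a\,\mu^\top D\mu,\qquad s^2=\bar a^2\|\Sigma^{1/2}D\mu\|^2+c_2p,\qquad U\sim N(\bar u,s^2).$$

Let $a(u)$ be the unique solution of

$$a(u)=-\xi'(u+\tau a(u)).\tag{2}$$

We require

$$\beta=-\mathbb E\,a'(U),\qquad \bar a=\mathbb E\,a(U),\qquad p=\mathbb E\,a(U)^2.\tag{3}$$

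For $r\in[0,p]$, let $U_r\sim N(\bar u,s^2-c_2r)$ and $\nu\sim N(0,1)$, and define

$$a_r(u)=\mathbb E\,a(u+\sqrt{c_2r}\,\nu),\qquad \chi(r)=p-\mathbb E\,a_r(U_r)^2,\qquad \rho=c_2\,\mathbb E\,a'(U)^2.\tag{4}$$

Finally, consider the delay equation

$$e(t)=p\,(1-t)_++\int_{(t-1)_+}^t\chi(e(t'))\,dt',\qquad t\ge0.\tag{5}$$

**Lemma 3** *Under Assumptions 1 and 2, system (3) has a solution with $p>0$. Every such solution satisfies*

$$p\le2L\xi(0),\qquad \beta\le L,\qquad 0<\rho\le\frac L{1+L}.$$

*The function $\chi$ is increasing and concave, with $\chi(0)=0$ and $\chi'(0)=\rho$. Equation (5) has a unique continuous solution with values in $[0,p]$, and this solution is positive and nonincreasing.*

We fix any such solution of (3) and set

$$\mathcal E(k)\equiv c_1e(k).$$

**Theorem 4** *Under Assumptions 1 and 2, every $S$-bit algorithm that makes $k$ sequential passes satisfies*

$$\mathbb E\Big(\sqrt{\mathcal E(k)}-\|\hat w-w^*\|\Big)_+\le\Lambda^C(1+k)^{3/2}\left(\frac{S+l\log l}{l^2}\right)^{1/10},$$

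*where $C$ is an absolute constant.*

Algorithm 1 matches this bound. It keeps one direction for each block of the data. To refresh a direction, it evaluates a smoothed loss derivative at the point proposed by the *other* blocks.

> **Algorithm 1:** A method with one stored direction per block
>
> Split $\{1,\dots,l\}$ into consecutive blocks $I_1,\dots,I_B$ whose sizes differ by at most one.
>
> Set $\theta_b=|I_b|/l$, $m_b=0\in\mathbb R^n$, and $p_b=0$ for all $b$.
>
> **For** each of the $k$ passes, and **for** $b=1,\dots,B$:
>
> 1. Let $v=D\big(\bar a\mu+\sum_{b'\ne b}m_{b'}\big)$ and $r=p-\sum_{b'\ne b}p_{b'}$.
> 2. Read block $b$ and set $m_b=\beta\theta_b\Sigma v+\frac1l\sum_{i\in I_b}a_r\big(\bar u+(x_i-\mu)^\top v\big)(x_i-\mu)$.
> 3. Set $p_b=\theta_b(p-\chi(r))$.
>
> **Output** $\hat w=D\big(\bar a\mu+\sum_bm_b\big)$.

With $O(\log l)$ bits per number, the state of Algorithm 1 has $O(Bn\log n)$ bits.

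**Theorem 5** *Under Assumptions 1 and 2, for every $\epsilon>0$ there is $B=B(\epsilon,\Lambda)$ such that, for every fixed $k$, Algorithm 1 satisfies*

$$\limsup_{l\to\infty}\ \mathbb P\Big(\|\hat w-w^*\|>\sqrt{\mathcal E(k)}+\epsilon\Big)\le\epsilon.$$

Letting $B$ grow slowly, we see that the best error after $k$ passes is $\sqrt{\mathcal E(k)}+o(1)$ in probability throughout the range $n\log n\ll S\ll n^2$. Within this range, more memory brings no asymptotic gain. The next theorem gives the linear rate of the optimal curve.

**Theorem 6** *Under Assumptions 1 and 2, $-\frac1k\log\mathcal E(k)\to\lambda$ as $k\to\infty$, where $\lambda$ is the positive root of*

$$\rho\,(\exp(\lambda)-1)=\lambda.$$

*Moreover, $\log(1/\rho)\le\lambda\le2\log(1/\rho)$.*

Appendices A–D contain the proofs.

## 3. Application on Ridge Regression

Given $\kappa\ge9$, take

$$l=n,\qquad \mu=0,\qquad \Sigma=I,\qquad \xi(z)=\frac{\kappa-1}8(1-z)^2.\tag{6}$$

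With probability tending to one, the eigenvalues of $\nabla^2f$ lie in $[1,(1+o(1))\kappa]$. Substitution shows that (2)–(4) hold with

$$\beta=\bar a=\frac{\sqrt\kappa-1}2,\qquad a(u)=\beta(1-u),\qquad \rho=\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^2,\qquad p=\frac{\beta^2}{1-\rho}.$$

Hence $\chi(r)=\rho r$ and $\mathcal E(0)=\rho/(1-\rho)\ge1/3$.

**Theorem 7** *There is an absolute constant $c_0>0$ with the following property. Fix $\delta\in(0,1)$, and let*

$$S\le n^{2-\delta},\qquad 9\le\kappa\le n^{c_0\delta},\qquad n^{-c_0\delta}\le\epsilon\le\tfrac12.$$

*If an $S$-bit algorithm for problem (6) makes*

$$k\le\frac{\sqrt\kappa-1}4\log\frac1{2\epsilon}-\frac12$$

*sequential passes, then $\mathbb P(\|\hat w-w^*\|\le\epsilon\|w^*\|)\to0$ as $n\to\infty$.*

Chebyshev iteration reaches this accuracy in about $\frac12\sqrt\kappa\log(2/\epsilon)$ passes. For large $\kappa$ and small $\epsilon$, arbitrary computation thus saves at most a factor of about two. By Theorems 5 and 6 this factor is attained in the limit, because $\lambda/\log(1/\rho)\to2$ as $\rho\to1$.

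Since $f(\hat w)-f(w^*)\ge\frac12\|\hat w-w^*\|^2$, a lower bound of the same order holds for objective values. When also $\epsilon\le1/\kappa$, it matches the pass bound of the common-directions method up to a constant. In this range, that bound is therefore optimal without any assumption on the search directions.

## 4. General Reading Orders

Stochastic methods usually reshuffle the data or sample with replacement. We now allow any sequence of indices, with repetitions. The sequence may depend on the seed, but not on the data.

**Theorem 8** *Under Assumptions 1 and 2, fix a real number $k\ge0$ and let $S=o(l^2)$. If an $S$-bit algorithm reads at most $kl$ examples in a data-independent order, then for every $\epsilon>0$,*

$$\lim_{l\to\infty}\mathbb P\Big(\|\hat w-w^*\|\le\sqrt{\mathcal E(k)}-\epsilon\Big)=0.$$

Together with Theorem 5, this shows that the plain cyclic order is asymptotically optimal among data-independent orders. For fixed $\kappa$ and $\epsilon$, it also extends Theorem 7 to all such orders and all $S=o(n^2)$.

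The new difficulty is that examples are grouped differently in different passes, so they become dependent given the stored information. Appendix D shows that this dependence is local enough to be handled.

## 5. Related Works

### 5.1 Lower Bounds with Restricted Access

The classical bound $\Omega(\sqrt\kappa\log(1/\epsilon))$ concerns first-order methods (Nesterov, 2003). There are lower bounds for component oracles of finite sums (Woodworth and Srebro, 2016) and for matrix-vector products (Braverman et al., 2020; Dereziński et al., 2026). Arjevani and Shamir (2015) bound communication rounds under a structural assumption on local computation, and drop this assumption for a single round. In our model, the algorithm sees each example in full and processes it arbitrarily.

### 5.2 Lower Bounds with Restricted Memory

Quadratic memory is necessary for regression in one pass (Clarkson and Woodruff, 2009; Dagan et al., 2019). Quadratic communication is necessary for solving linear systems exactly (Vempala et al., 2020). For a stream of fresh samples, Sharan et al. (2019) show that subquadratic memory forces $\Omega(n\log\log(1/\epsilon))$ samples. Marsden et al. (2022) and Menart et al. (2026) prove memory-query trade-offs for nonsmooth functions given by a first-order oracle.

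To our knowledge, Theorem 7 is the first multi-pass lower bound for regression that has the accelerated dependence on $\kappa$ and $\epsilon$ and allows arbitrary computation.

The resampling step uses the inequality of Talagrand (1996). The induction over visits resembles arguments for pointer chasing (Nisan and Wigderson, 1993). Cutting a fixed reading order into windows is a standard device for oblivious branching programs (Alon and Maass, 1988).

### 5.3 Average-case Analysis and Message Passing

Pedregosa and Scieur (2020) derive average-case optimal first-order methods for quadratics. Systems such as (3) are known to describe high-dimensional ERM solutions (El Karoui et al., 2013; Mai et al., 2019).

Algorithm 1 is a block form of approximate message passing (Bayati and Montanari, 2011), where replacing the data by fresh matrices is a familiar heuristic. Counterparts of $\chi$ and $\rho$ appear in Bolthausen (2014) and Donoho and Montanari (2016). Sequential updates were used by Manoel et al. (2015), and martingale iterates by Montanari (2019).

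Celentano et al. (2020) and Dudeja et al. (2024) prove that message passing is optimal for statistical estimation within classes of iterative methods. Our comparison class is defined by memory and reading order alone, and our target is the minimizer $w^*$.

## 6. Discussion

The lower bounds cover caching and sketching strategies of any kind, including the selective caching proposed for disk-level training by Chang and Roth (2011), as long as the memory and order conditions hold.

The proof of Theorem 4 also applies to distributed learning. It uses only that each of $B=\lceil(l^2/(S+l\log l))^{1/5}\rceil$ blocks publishes $S$ bits per pass. The same bound therefore holds for $k$ broadcast rounds among $B$ machines with unlimited local computation.

The results have several restrictions. The exact curve concerns Gaussian data and the distance to $w^*$. Algorithm 1 uses $\mu$ and $\Sigma$, so it shows that the bound is sharp but is not a general-purpose solver. Exponentially small $\epsilon$ is outside the range of Theorem 7. Data-dependent reading orders, such as skipping examples by shrinking, are not covered by Theorem 8.

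## 7. Conclusions

For smooth convex ERM on proportionally sized Gaussian data, we determined the asymptotically optimal error after a fixed number of passes with subquadratic memory. For ridge regression in a polynomial range of $\kappa$ and $1/\epsilon$, the accelerated rate limits every sequential algorithm with $n^{2-\delta}$ bits. Non-Gaussian data and data-dependent orders are natural next cases.

## Appendix A. Analysis of the Scalar Equations

### Proof of Lemma 3

By (2), $a$ is nonincreasing with Lipschitz constant $L/(1+\tau L)$. Any solution of (3) thus has $0\le\beta\le L$ and $\bar a^2\le p$. Put $M=U+\tau a(U)$, so that $a(U)=-\xi'(M)$. Gaussian integration by parts and $I-\beta\Sigma D=D$ give

$$\mathbb E[a(U)M]=\bar a\bar u-\beta s^2+\tau p=\bar a^2\|D\mu\|^2+c_1p\ge0.$$

Convexity gives $\xi(0)\ge\xi(M)+a(U)M$, so $\mathbb E\xi(M)\le\xi(0)$. A nonnegative $L$-smooth function satisfies $(\xi')^2\le2L\xi$. Hence $p\le2L\xi(0)$.

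For existence, first let $\xi$ be $C^2$. We use the Leray–Schauder theorem (Gilbarg and Trudinger, 2001, Theorem 11.6): if $H:\mathbb R^3\times[0,1]\to\mathbb R^3$ is continuous, $H(\cdot,0)=0$, and the solutions of $y=H(y,t)$ are uniformly bounded, then $H(\cdot,1)$ has a fixed point. Let $H$ be the right-hand side of (3) for the loss $t\xi$, evaluated at $(\beta_+,\bar a,p_+)$. The bounds above verify the hypothesis.

For general $\xi$, convolve it with Gaussians of vanishing variance and take a convergent subsequence of solutions. The corresponding functions $a$ are uniformly Lipschitz and converge locally uniformly, so the equations for $\bar a$ and $p$ pass to the limit. If $p=0$, then $\bar a=0$, $U=0$, and $a(0)=0$, contradicting $\xi'(0)\ne0$. Thus $p>0$ and $s>0$. The equation for $\beta$ then passes to the limit in the form $\beta=-\mathbb E[\nu\,a(\bar u+s\nu)]/s$.

Since $|a'|\le1/\tau$ and $c_2\le\tau/(1+\beta)$, we have

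$$\rho\le c_2\beta/\tau\le\beta/(1+\beta)\le L/(1+L).$$

If $\rho=0$, then $a$ and $\xi'$ are constant, which Assumption 1 excludes.

Expand $a(\bar u+s\nu)=\sum_ib_iH_i(\nu)$ in orthonormal Hermite polynomials. Then

$$\chi(r)=\sum_{i\ge1}b_i^2\big(1-(1-c_2r/s^2)^i\big),\qquad \sum_iib_i^2=s^2\,\mathbb E\,a'(U)^2.$$

This proves the claims on $\chi$ and shows that $\chi$ is $\rho$-Lipschitz.

Write the right-hand side of (5) as

$$(\mathcal Te)(t)=\int_{t-1}^tF(t')\,dt',\qquad F(t')=\begin{cases}p,&t'<0,\\ \chi(e(t')),&t'\ge0.\end{cases}\tag{7}$$

The map $\mathcal T$ is an order-preserving $\rho$-contraction on continuous $[0,p]$-valued functions, and it preserves nonincreasing functions. Its fixed point is therefore unique and nonincreasing. It is positive because the integral in (7) would be positive at a first zero. By (7), it is also $p$-Lipschitz. ∎

### Proof of Theorem 6

The function $(\exp(\lambda)-1)/\lambda$ is increasing and lies between $\exp(\lambda/2)$ and $\exp(\lambda)$. This gives the root and its bounds. The root satisfies

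$$\rho\int_{t-1}^t\exp(-\lambda t')\,dt'=\exp(-\lambda t).$$

Since $\chi(r)\le\rho r$, the map $\mathcal T$ preserves the inequality $e(t)\le(p/\rho)\exp(-\lambda t)$. The fixed point thus satisfies it.

Now take $\rho'\in(0,\rho)$ with corresponding root $\lambda'$. For some $t_0$ we have $\chi(e(t))\ge\rho'e(t)$ whenever $t\ge t_0$. Choose $A>0$ with $e(t)>A\exp(-\lambda't)$ on $[t_0,t_0+1]$. By (7), this strict inequality cannot fail at a first later time. Letting $\rho'\uparrow\rho$ completes the proof. ∎

## Appendix B. Analysis of an Ideal Process

We write $A\lesssim A'$ for $A\le\Lambda^CA'$ with $C$ absolute. By Lemma 3, the numbers $p,|\bar a|,\beta,s,\tau,c_1,c_2$, and $1/(1-\rho)$ are all $\lesssim1$. Scalar functions act on vectors entrywise. The data matrix is $X=\mathbf 1\mu^\top+Z\Sigma^{1/2}$, where $Z$ is standard Gaussian.

We use the Gaussian Poincaré inequality in the following form. If $y$ is Gaussian with covariance at most $\sigma^2I$ and $\phi$ is $K$-Lipschitz, then $\operatorname{Var}\phi(y)\le K^2\sigma^2$. If also $\phi\ge0$, then

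$$\mathbb E\Big(\phi(y)-\sqrt{\mathbb E\phi(y)^2}\Big)^2\le2\operatorname{Var}\phi(y)\le2K^2\sigma^2.\tag{8}$$

### B.1 Schedules

Partition the examples into nonempty blocks of sizes $l_b=\theta_bl$, with corresponding submatrices $X_b$ and $Z_b$. Each block has a set $\mathcal N_b\ni b$ of *neighbors*. For sequential passes, $\mathcal N_b=\{b\}$. Let $\vartheta\le1$ satisfy

$$\max_b\theta_b\le\vartheta,\qquad \sum_b\theta_b\sum_{b'\in\mathcal N_b}\theta_{b'}\le\vartheta.\tag{9}$$

A *schedule* consists of visits to blocks $b_1,\dots,b_T$, followed by $\lceil(1+L)\log(1/\vartheta)\rceil+1$ extra sweeps. Each sweep visits every block once. Let $T'$ be the total number of visits, and put $t_j=\theta_{b_1}+\dots+\theta_{b_j}$.

Start from $p_b=0$ and $e_0=p$. At visit $j$, to block $b$, set

$$r_j=p-\sum_{b'\notin\mathcal N_b}p_{b'},\qquad p_b\leftarrow\theta_b(p-\chi(r_j)),\qquad e_j=p-\sum_{b'}p_{b'}.$$

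By induction, each $p_b$ is nondecreasing and lies in $[0,\theta_bp]$. Let $r^{(b)}$ be the value of $r_j$ at the final visit to $b$.

**Lemma 9** *We have $e_j\ge e(t_j)$ for all $j$, and $e_{T'}+\sum_b\theta_br^{(b)}\lesssim\vartheta$. If the visits are cyclic and $\mathcal N_b=\{b\}$, then also $e_j\le e(t_j)+2p\vartheta/(1-\rho)$.*

**Proof** We use induction on $j$. A block most recently visited at step $i$ contributes $\theta_b\chi(r_i)$ to $e_j$. Assign to it the interval $(t_{i-1},t_i]$. An unvisited block contributes $\theta_bp$. Assign to such blocks disjoint negative intervals of lengths $\theta_b$.

Since $r_i\ge e_{i-1}\ge e(t_{i-1})$, each contribution is at least the integral of $F$ over its interval. The intervals are disjoint, lie to the left of $t_j$, and have total length one. As $F$ is nonincreasing, $e_j\ge\int_{t_j-1}^{t_j}F=e(t_j)$.

In the cyclic case the intervals can be chosen to tile $(t_j-1,t_j]$. Put $A=2p\vartheta/(1-\rho)$. For $t\in(t_{i-1},t_i]$, induction gives

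$$r_i\le e_{i-1}+p\vartheta\le e(t)+A+2p\vartheta.$$

Thus $\chi(r_i)\le F(t)+\rho(A+2p\vartheta)\le F(t)+A$, which proves the upper bound.

Finally, in a sweep that starts from $e_j$, the $\theta$-weighted average of the values $r_i$ is at most $e_j+p\vartheta$ by (9). The sweep ends with a value at most $\rho(e_j+p\vartheta)$. Since $\rho\le\exp(-1/(1+L))$, the last sweep starts from a value $\lesssim\vartheta$. ∎

### B.2 The Process and Its Endpoint

The *ideal process* is driven by independent standard Gaussian vectors $g_j\in\mathbb R^{l_{b_j}}$ and $\gamma_j\in\mathbb R^n$. Initially $u_b=\bar u\mathbf 1$, and $\alpha_b$, $\zeta_b$, $v_b$ are zero.

Consider visit $j$, to block $b$. At a first visit let $\Delta=s^2-c_2r_j$. Otherwise let $\Delta=c_2(r_{j^-}-r_j)$, where $j^-$ is the previous visit to $b$. Let $\Delta'$ be the increase of $p_b$. The updates are

$$\begin{aligned}v_b&\leftarrow D\Big(\bar a\mu+\Sigma^{1/2}\sum_{b'\notin\mathcal N_b}\zeta_{b'}\Big),& u_b&\leftarrow u_b+\sqrt\Delta\,g_j,\\ \alpha_b&\leftarrow a_{r_j}(u_b),& \zeta_b&\leftarrow\zeta_b+\sqrt{\Delta'/l}\;\gamma_j.\end{aligned}\tag{10}$$

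Thus $\zeta_b\sim N(0,p_bI/l)$, and the entries of $u_b$ are independent copies of $U_{r_j}$.

Let $d$ and $h$ be the increments of $\Sigma^{1/2}v_b$ and $\alpha_b$ at this visit. The vector $d$ is Gaussian with some covariance $\Gamma$. Except at a first visit, $d$ is centered and

$$\mathbb E\,a_{r_j}(z+\sqrt\Delta\,\nu)=a_{r_{j^-}}(z)\qquad\text{for all }z\in\mathbb R.\tag{11}$$

From these facts and the definitions, at every visit

$$\Gamma\preceq(p/l)I,\qquad \mathbb E\|d\|^2=\Delta,\qquad \mathbb E\|h\|^2=l\Delta'.\tag{12}$$

Let $w_j=D(\bar a\mu+\Sigma^{1/2}\sum_b\zeta_b)$ after visit $j$, and let $w=w_{T'}$. The vector $w-w_T$ is centered Gaussian, with covariance at most $(p/l)I$ and mean squared norm $c_1(e_T-e_{T'})$.

Suppose that $t_T\le k$ and that $(\hat w,w_T)$ is independent of $(\gamma_j)_{j>T}$. Conditionally on $(\hat w,w_T)$, the second moment of $\|\hat w-w\|$ is at least $c_1(e_T-e_{T'})$. Then (8), Lemma 9, and $1/l\le\vartheta$ give

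$$\mathbb E\Big(\sqrt{\mathcal E(k)}-\|\hat w-w\|\Big)_+\lesssim\sqrt\vartheta.\tag{13}$$

It remains to couple the process to $Z$ so that $w$ is close to $w^*$. Define the *defects*

$$\varphi_b=Z_b\Sigma^{1/2}v_b-(u_b-\bar u\mathbf 1),\qquad \psi_b=\frac1lZ_b^\top\alpha_b+\beta\theta_b\Sigma^{1/2}v_b-\zeta_b,$$

which are initially zero. At the end of the schedule, put

$$\Phi=\sum_b\Big(\frac{\|\varphi_b\|}{\sqrt l}+\|\psi_b\|\Big),\qquad d_b=\Sigma^{1/2}(w-v_b)-\Sigma D\zeta_b,\qquad Q=\Big(\frac1l\sum_b\|Z_bd_b\|^2\Big)^{1/2}.$$

The vector $d_b$ involves only increments of blocks other than $b$, and $\mathbb E\|d_b\|^2\le c_2r^{(b)}$. Hence, by Lemma 9,

$$\mathbb E\,Q\lesssim\sqrt\vartheta\qquad\text{if each }d_b\text{ is independent of }Z_b.\tag{14}$$

Let $\mathcal G$ be the event that

$$\|Z\|\le2(\sqrt l+\sqrt n)\qquad\text{and}\qquad\Big\|\frac1lZ_b\Sigma DZ_b^\top-\tau I\Big\|\le24\sqrt{\Lambda\vartheta}\quad\text{for all }b.$$

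The first condition fails with probability at most $\exp(-l/2)$. For $0\preceq A\preceq I$ and standard Gaussian $z\in\mathbb R^n$, Laurent and Massart (2000, Lemma 1) give

$$\mathbb P\big(|z^\top Az-\operatorname{tr}A|>2\sqrt{nx}+2x\big)\le2\exp(-x).$$

Take $x=4\vartheta l$ and a $1/4$-net of the unit sphere with at most $9^{l_b}$ points. The second condition then fails with probability at most $2\exp(-\vartheta l)$ per block.

**Lemma 10** *For any coupling of $Z$ and the ideal process, there is $Y\ge0$ with $\mathbb EY\lesssim\sqrt\vartheta$ such that $\|w-w^*\|\lesssim\Phi+Q+Y$ on $\mathcal G$.*

**Proof** Stack the final vectors $u_b$ and $\alpha_b$ into $u$ and $\alpha$. The definitions give

$$\frac1lX^\top\alpha-w=\Big(\frac{\mathbf 1^\top\alpha}l-\bar a\Big)\mu+\Sigma^{1/2}\sum_b\psi_b+\beta\Sigma\sum_b\theta_b(w-v_b)$$

and

$$\begin{aligned}X_bw-u_b-\tau\alpha_b={}&(\mu^\top w-\bar u)\mathbf 1+\varphi_b+Z_bd_b+\Big(\frac1lZ_b\Sigma DZ_b^\top-\tau I\Big)\alpha_b\\&+Z_b\Sigma D\big(\beta\theta_b\Sigma^{1/2}v_b-\psi_b\big).\end{aligned}$$

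Let $Y$ be the sum of the six quantities

$$\Big|\frac{\mathbf 1^\top\alpha}l-\bar a\Big|,\quad|\mu^\top w-\bar u|,\quad\sqrt{\frac\vartheta l}\,\|\alpha\|,\quad\Big(\sum_b\theta_b^2\|v_b\|^2\Big)^{1/2},\quad\sum_b\theta_b\|w-v_b\|,\quad\frac{\|\alpha-a(u)\|}{\sqrt l}.$$

The first two have second moments $\lesssim1/l$, and the next two have second moments $\lesssim\vartheta$. For the last two, use $\mathbb E\|w-v_b\|^2\le c_1r^{(b)}$, the bound $|a_r-a|\le L\sqrt{c_2r}$, and Lemma 9. Thus $\mathbb EY\lesssim\sqrt\vartheta$.

By (2),

$$\|\xi'(Xw)+\alpha\|\le L\|Xw-u-\tau\alpha\|+(1+L\tau)\|\alpha-a(u)\|.$$

On $\mathcal G$ we have $\|X\|\lesssim\sqrt l$. The two identities therefore show that

$$\nabla f(w)=\Big(w-\frac1lX^\top\alpha\Big)+\frac1lX^\top\big(\alpha+\xi'(Xw)\big)$$

has norm $\lesssim\Phi+Q+Y$. Strong convexity gives $\|w-w^*\|\le\|\nabla f(w)\|$. ∎

### B.3 Replacing a Block by a Fresh Matrix

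Below, $\mathrm I(\cdot\,;\cdot)$ denotes mutual information in nats.

**Lemma 11** *Let $\mathcal K$ be a random element with $\mathrm I(Z_b;\mathcal K)\le J$. From $Z_b$, $\mathcal K$, and new independent randomness, one can construct a standard Gaussian matrix $G$, independent of $\mathcal K$, with $\mathbb E\|Z_b-G\|_F^2\le2J$.*

**Proof** Talagrand (1996) shows that any law $\pi$ on a Euclidean space can be coupled to the standard Gaussian law with mean squared distance at most $2\,\mathrm{KL}(\pi\|N(0,I))$. Apply this to the law of $Z_b$ given $\mathcal K$. The expected divergence is $\mathrm I(Z_b;\mathcal K)$. Optimal couplings can be chosen measurably (Villani, 2009, Corollary 5.22). ∎

**Lemma 12** *Consider one visit to block $b$. Let $d$ and $u$ be measurable with respect to a $\sigma$-field $\mathcal B$, and let them have the laws of the ideal increment $d$ and of $u_b$ before the visit. Let $G$ be a standard Gaussian matrix independent of $\mathcal B$. Assume one of the following.*

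- *This is a first visit, and $G=Z_b$.*
- *This is a later visit, $\mathbb E\|Z_b-G\|_F^2\le2J$, and $d$ is independent of $(Z_b,G,u)$.*

*Then (15) below defines a standard Gaussian pair $(g,\gamma)$, independent of $\mathcal B$. With $h$ computed from $u$ and $g$ as in (10),*

$$\frac{\mathbb E\|Z_bd-\sqrt\Delta\,g\|}{\sqrt l}+\mathbb E\Big\|\frac1lZ_b^\top h+\beta\theta_bd-\sqrt{\Delta'/l}\;\gamma\Big\|\lesssim\frac{\sqrt{J+l}}l.$$

**Proof** Let $\hat d=d/\|d\|$ and $\hat h=h/\|h\|$, using a fixed unit vector when the norm is zero. With new independent standard Gaussians $g'$, $\gamma'$, and $\nu$, set

$$\begin{aligned}g^0&=G\hat d,& g&=\sqrt{1-1/l}\;g^0+g'/\sqrt l,\\ \gamma^0&=(I-\hat d\hat d^\top)G^\top\hat h+\nu\hat d,& \gamma&=\sqrt{1-1/l}\;\gamma^0+\gamma'/\sqrt l.\end{aligned}\tag{15}$$

Given $\mathcal B$, the vector $g^0$ is independent of $G(I-\hat d\hat d^\top)$, and $h$ depends only on $g^0$ and $g'$. Hence $\gamma^0$ is standard Gaussian and independent of $(\mathcal B,g^0,g')$. This proves the first claim. Also, $\mathbb E\|g-g^0\|^2+\mathbb E\|\gamma-\gamma^0\|^2\lesssim1$.

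We first prove the estimate with $G$ in place of $Z_b$. Since $Gd=\|d\|g^0$, (8) and (12) give

$$\mathbb E\|Gd-\sqrt\Delta\,g\|^2\lesssim1.\tag{16}$$

Next,

$$\frac1lG^\top h+\beta\theta_bd-\sqrt{\frac{\Delta'}l}\,\gamma=\hat d\Big(\frac{h^\top g^0-\nu\|h\|}l+\beta\theta_b\|d\|\Big)+\frac{\|h\|\gamma^0-\sqrt{l\Delta'}\,\gamma}l.$$

The product $h^\top g$ is a sum of $l_b$ independent terms of variance $\lesssim1$. By Gaussian integration by parts, each has mean $\sqrt\Delta\,\mathbb E\,a_{r_j}'(U_{r_j})=-\beta\sqrt\Delta$. Further, (8) and (12) give

$$\mathbb E(\|d\|-\sqrt\Delta)^2\lesssim1/l,\qquad \mathbb E(\|h\|-\sqrt{l\Delta'})^2\lesssim1.$$

Both terms on the right of the identity thus have expected norm $\lesssim l^{-1/2}$. This settles first visits.

For a later visit, put $R=Z_b-G$. Since $d$ is centered and independent of $R$, (12) gives $\mathbb E\|Rd\|^2\le2Jp/l$. It remains to show that $\mathbb E\|R^\top h\|\lesssim\sqrt J$. Let

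$$\tilde h=a_{r_j}(u+Gd)-a_{r_{j^-}}(u).$$

By (16) and Cauchy–Schwarz, $\mathbb E\|R^\top(h-\tilde h)\|\lesssim\sqrt J$.

Now condition on $(Z_b,G,u)$, so that only $d\sim N(0,\Gamma)$ is random. By the Poincaré inequality, the covariance of $\tilde h$ has norm at most $L^2\|G\|^2p/l$. By (11), its conditional mean $\bar h$ satisfies

$$|\bar h_i|\le L\,\big|\|\Gamma^{1/2}G_i\|-\sqrt\Delta\big|,$$

where $G_i$ is the $i$-th row of $G$. Since $\operatorname{tr}\Gamma=\Delta$, (8) gives $\mathbb E\|\bar h\|^2\le2L^2p$. Therefore

$$\mathbb E\|R^\top\tilde h\|\le\mathbb E\Big[\|R\|_F\big(L^2\|G\|^2p/l+\|\bar h\|^2\big)^{1/2}\Big]\lesssim\sqrt J,$$

by Cauchy–Schwarz and $\mathbb E\|G\|^2\lesssim l$. ∎

## Appendix C. Proofs of Theorems 4 and 7

### Proof of Theorem 4

Fix the seed and put $\omega=(S+l\log l)/l^2$. Since $\mathcal E(k)\lesssim1$, we may assume that $\omega<1$ and that $l$ exceeds an absolute constant. Take $B=\lceil\omega^{-1/5}\rceil$ consecutive blocks of nearly equal size, visited cyclically, with $\mathcal N_b=\{b\}$, $\vartheta=2/B$, and $T=kB$. Then

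$$T'\lesssim(1+k)B^{4/3},\qquad \mathbb P(\mathcal G^c)\lesssim1/l.$$

Give each block to a player who holds $Z_b$ and private randomness. At visit $j$, the player posts a pair $(g_j,\gamma_j)$ on a public board. If $j\le T$, the player also runs the algorithm through the block and posts its new state. Let $\mathcal F_j$ be the board after visit $j$.

Each posting is a function of the board and one player's private data. Conditioning on it changes only that player's conditional law. By induction, the players' private data are independent given the board.

We construct the pairs inductively, maintaining two properties:

1. The pair $(g_j,\gamma_j)$ is standard Gaussian and independent of $\mathcal F_{j-1}$.
2. For all $b$, $\mathrm I(Z_b;\mathcal F_j)\le j\big(S+\frac{l+n}2\log l\big)$.

Let $J$ be the bound in the second property at $j=T'$. The posted pairs drive the ideal process (10).

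At a first visit, $Z_b$ is independent of the board, and we take $G=Z_b$. At a later visit, the player obtains $G$ from Lemma 11 with $\mathcal K=\mathcal F_{j^-}$. Only other players have posted since visit $j^-$. Hence $(Z_b,G)$ and $\mathcal F_{j-1}$ are independent given $\mathcal F_{j^-}$, and so $G$ is independent of $\mathcal F_{j-1}$.

The increment $d$ is a function of the vectors $\gamma_i$ with $j^-<i<j$, so it is independent of $\mathcal F_{j^-}$. By the same conditional independence, it is independent of $(Z_b,G,u_b)$. Lemma 12 thus applies with $\mathcal B=\mathcal F_{j-1}$, and the player posts the pair (15). This gives the first property.

For the second, observe that $g$ and $\gamma$ are outputs of the Gaussian channels in (15), with standard Gaussian inputs. By the chain rule and data processing, they add at most $\frac{l_b}2\log l+\frac n2\log l$ to the information about $Z_b$. The state adds at most $S$. Nothing is added about the other blocks.

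Lemma 12 bounds the change of the defects at each visit. Therefore

$$\mathbb E\Phi\lesssim T'\sqrt{J+l}\,/l\lesssim(1+k)^{3/2}B^2\sqrt\omega.$$

Each $d_b$ consists of increments posted after the final visit to $b$, so it is independent of $Z_b$ by the argument above. Lemma 10 and (14) now give

$$\mathbb E\big[\|w-w^*\|\mathbf 1_{\mathcal G}\big]\lesssim B^{-1/2}+(1+k)^{3/2}B^2\sqrt\omega\lesssim(1+k)^{3/2}\omega^{1/10}.\tag{17}$$

The pair $(\hat w,w_T)$ is determined by $\mathcal F_T$, so (13) holds. Combining (13), (17), and the bound on $\mathbb P(\mathcal G^c)$ proves the theorem. ∎

### Proof of Theorem 7

Let $\tilde e(t)=p\rho^{2t+1}$. For this function, the integrand in (7) is at least $p\rho^{2t'+2}$ on $t'\ge-1$. Jensen's inequality gives $\mathcal T\tilde e\ge\tilde e$, and hence $e\ge\tilde e$. Since $\frac12\log(1/\rho)\le2/(\sqrt\kappa-1)$, the assumption on $k$ implies

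$$\sqrt{\mathcal E(k)}\ge\rho^{k+1/2}\sqrt{\mathcal E(0)}\ge2\epsilon\sqrt{\mathcal E(0)}.$$

Take $\Lambda=\kappa$. For a small enough absolute constant $c_0$, the bounds in Theorem 4 and (17) are $o(\epsilon)$.

Since $\mu=0$, we have $\mathbb E\|w\|^2\le\mathcal E(0)$. By (8) and (17), $\|w^*\|\le\frac54\sqrt{\mathcal E(0)}$ with probability tending to one. By Theorem 4 and Markov's inequality, $\|\hat w-w^*\|\ge\frac32\epsilon\sqrt{\mathcal E(0)}$ with probability tending to one. ∎

## Appendix D. Proofs of Theorems 5 and 8

Here $\vartheta$ is fixed, and the numbers of blocks and visits stay bounded as $l\to\infty$. In particular, $\mathbb P(\mathcal G)\to1$.

The visits are grouped into consecutive *windows*. The blocks in a window are distinct and are neighbors of each other. At visit $j$, to block $b$, the *real process* computes $v_b$ as in (10) and then sets

$$u_b\leftarrow\bar u\mathbf 1+Z_b\Sigma^{1/2}v_b,\qquad \zeta_b\leftarrow\frac1lZ_b^\top a_{r_j}(u_b)+\beta\theta_b\Sigma^{1/2}v_b.\tag{18}$$

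The entries of $u_b$ and $\zeta_b$ are clipped to $[-l,l]$, rounded to multiples of $l^{-2}$, and posted on a board. On $\mathcal G$, the updates are Lipschitz in the variables $u_b/\sqrt l$, $v_b$, and $\zeta_b$, with bounded constants. Thus no clipping occurs for large $l$, and rounding has a vanishing effect.

After each window, a message of $o(l^2)$ bits is also posted. It may be any deterministic function of the board and the blocks of that window. Each visit in the extra sweeps is a window of its own, with an empty message. Let $\mathcal F_{j-1}$ be the board just before visit $j$, and let $Z_{-b}$ denote all blocks except $b$.

We call $y$ *near* a law $\pi$ *given* $\mathcal A$ if there is $\tilde y\sim\pi$, independent of $\mathcal A$, with $\|y-\tilde y\|\to0$ in probability. By resampling from its conditional law, we may take $\tilde y$ to be a function of $y$, $\mathcal A$, and new randomness. We use two rules.

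1. Nearness persists when $\mathcal A$ is made smaller.
2. If $y_1$ is near $\pi_1$ given $\mathcal A$, and $y_2$ is near $\pi_2$ given $(\mathcal A,y_1)$, then $(y_1,y_2)$ is near $\pi_1\otimes\pi_2$ given $\mathcal A$.

The first is immediate. The second follows by building the two couplings with independent new randomness.

**Lemma 13** *At visit $j$, to block $b$, the increment of $(u_b/\sqrt l,\zeta_b)$ in the real process is near its ideal law given $(\mathcal F_{j-1},Z_{-b})$.*

**Proof** We use induction on $j$, and first consider a later visit. Let $\mathcal F^-$ be the board at the end of the previous window containing $b$. Put

$$\mathcal K=\big(\mathcal F^-,(Z_{b'})_{b'\in\mathcal N_b\setminus\{b\}}\big),\qquad \mathcal B=(\mathcal F^-,Z_{-b}).$$

The postings since $\mathcal F^-$ do not use $Z_b$. Hence $\mathcal B$ carries the same information as $(\mathcal F_{j-1},Z_{-b})$.

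The indicator that $\mathcal F^-$ takes a given value is a product of factors, each involving the blocks of one window. The factors that involve $Z_b$ involve only its neighbors. Therefore $Z_b$ is independent of $\mathcal B$ given $\mathcal K$.

The blocks are independent and the board has $o(l^2)$ bits, so $\mathrm I(Z_b;\mathcal K)=o(l^2)$. Obtain $G$ from Lemma 11. Then

$$(Z_b,G)\text{ is independent of }\mathcal B\text{ given }\mathcal K,\qquad G\text{ is independent of }\mathcal B.\tag{19}$$

The real increment $d$ of $\Sigma^{1/2}v_b$ is $\Sigma D$ times a sum of increments of non-neighbors, all posted after $\mathcal F^-$. For each of these increments, the conditioning in the induction hypothesis includes $\mathcal K$ and all earlier increments. By the two rules, $d$ is near its ideal law given $\mathcal K$. Likewise, the old $u_b/\sqrt l$ is near its ideal law without conditioning.

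Build the exact version $\tilde d$ from $(d,\mathcal K)$, and the exact version $\tilde u$ from $u_b$, using independent new randomness. Since $u_b$ is determined by $\mathcal K$, (19) shows that $\tilde d$ is independent of $(Z_b,G,\tilde u)$. Also, $G$ is independent of $(\mathcal B,\tilde d,\tilde u)$.

Lemma 12 now applies with $J=o(l^2)$. It gives a standard Gaussian pair $(g,\gamma)$, independent of $\mathcal B$, with vanishing error. On $\mathcal G$, replacing $(\tilde d,\tilde u)$ by $(d,u_b)$ has a vanishing effect. By (18), the real increment thus differs from $(\sqrt{\Delta/l}\,g,\sqrt{\Delta'/l}\,\gamma)$ by $o(1)$ in probability.

At a first visit, $Z_b$ is independent of $(\mathcal F_{j-1},Z_{-b})$, and $d$ is near its ideal law by induction. The same conclusion follows from Lemma 12 with $G=Z_b$. ∎

By Lemma 13 and the two rules, we can couple the real process to an ideal process whose normalized increments differ by $o(1)$ in probability. We build the first $T$ ideal increments from $\mathcal F_T$ and new randomness, and take the later ones independent of both. Thus (13) holds whenever $t_T\le k$ and $\hat w$ is determined by $\mathcal F_T$.

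The real process has zero defects up to rounding, so $\Phi\to0$ in probability. By Lemma 13, the increments of blocks other than $b$ are jointly near their ideal law given $Z_b$. Hence $d_b$ is within $o(1)$ of a vector of the same law that is independent of $Z_b$. The bound (14) therefore applies to $Q$ up to a term that vanishes in probability. Lemma 10 and Markov's inequality give, for every $\epsilon>0$,

$$\limsup_{l\to\infty}\mathbb P(\|w-w^*\|\ge\epsilon)\lesssim\sqrt\vartheta/\epsilon.\tag{20}$$

### Proof of Theorem 5

Use the blocks of Algorithm 1 in cyclic order, with $\mathcal N_b=\{b\}$, $\vartheta=2/B$, $T=kB$, one block per window, and empty messages. Up to rounding, Algorithm 1 is the real process with $m_b=\Sigma^{1/2}\zeta_b$. Thus $\|\hat w-w_T\|\to0$ in probability. By (8) and Lemma 9,

$$\|w-w_T\|\le\sqrt{\mathcal E(k)+2c_1p\vartheta/(1-\rho)}+o(1)$$

in probability. Together with (20), this proves the theorem when $B$ is large enough in terms of $\epsilon$ and $\Lambda$. ∎

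### Proof of Theorem 8

It suffices to treat an arbitrary sequence of fixed seeds, so that the reading order is deterministic. Fix an integer $B\ge4k+6$. Cut the reads into $W\le kB+1$ consecutive windows, each with at most $2l/B$ reads. Also split the examples into $B$ groups of size at most $2l/B$.

Put two examples in the same block if they belong to the same group and are read in exactly the same windows. There are at most $B2^W$ blocks. Let $\mathcal N_b$ consist of $b$ and all blocks that share a window with it. Then

$$\sum_b\theta_b\sum_{b'\in\mathcal N_b}\theta_{b'}\le\frac2B+W\Big(\frac2B\Big)^2\le\frac{4k+6}B,$$

so (9) holds with $\vartheta=(4k+6)/B$.

In each window, visit each of its blocks once, and then post the state that the algorithm has at the end of that window. This state is a function of the previous state and the blocks of the window. Moreover, $t_T\le k$, and $\hat w$ is determined by $\mathcal F_T$. By (13), (20), and Markov's inequality,

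$$\limsup_{l\to\infty}\mathbb P\Big(\|\hat w-w^*\|\le\sqrt{\mathcal E(k)}-\epsilon\Big)\lesssim\frac1\epsilon\sqrt{\frac{4k+6}B}.$$

Letting $B\to\infty$ completes the proof. ∎
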